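# Multiscaling at the paramagnetic–spin glass transition point of the p-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the asymptotics of all centered absolute moments of $\ln Z$ for the Ising $p$-spin model with Gaussian couplings at its critical temperature. Here $p\ge3$ is fixed, and the ferromagnetic coupling is fixed, nonnegative and below the triple point. Every moment of order $q>1$ scales as $N^{-1/2}$, with an explicit amplitude proportional to $\Gamma(q+1)\zeta(q)$. A moment of order $0<q\le1$ scales as $(N^{-1/2}\ln N)^q$. For $p\ge4$ the typical fluctuations follow the Landau distribution. At the triple point the multiscaling disappears.

---

Which transitions of a disordered system should be called complex? Saakian [1] proposed a test based on the free energy. Its finite size corrections should show multiscaling: the exponent of a moment should not be proportional to its order. The test was meant to separate the ferromagnetic–spin glass (FM–SG) boundary of the Random Energy Model (REM) [2] from the paramagnetic–spin glass (PM–SG) transition.

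On the FM–SG boundary, [1] reports a mean correction of order $N^{1/2}$ and a variance of order $N^{3/2}$. The second value cannot be right, because the Gaussian Poincaré inequality bounds the variance by $O(N)$. Does the Hamiltonian of [1] have multiscaling anywhere? We prove that it does, for every fixed interaction order $p\ge3$, on the PM–SG line that the test was meant to exclude.

For the REM, finite size effects near the critical temperature were studied in [2,3]. Bovier, Kurkova and Löwe [4] found its limit laws at all temperatures, including a 1-stable law at the critical point. Those calculations use the independence of the energy levels. For fixed $p\ge3$, Gaussian fluctuations at high temperature were proved in [4,5]. Chen [6] characterized the critical temperature and bounded the fluctuations at all higher temperatures, and [7] gives limit laws in that phase. For $p=2$, Du and Huang [8] proved that the critical variance is $\frac16\ln N+O(1)$, with a Gaussian limit. I know of no earlier determination of the critical variance, or of the stable limit law, for the Ising model at fixed $p\ge3$.

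Let $N$ spins $\sigma_i=\pm1$ have the Hamiltonian
$$
H(\sigma)=-\sum_{|I|=p}\Big[J_0N\tbinom Np^{-1}+N^{1/2}\tbinom Np^{-1/2}g_I\Big]\sigma_I,\qquad \sigma_I=\prod_{i\in I}\sigma_i, \tag{1}
$$
where the $g_I$ are independent standard Gaussians. This is the model of [1] up to the unit of energy. Put $Z=\sum_\sigma e^{-\beta H(\sigma)}$ and
$$
\mu_q=E|\ln Z-E\ln Z|^q .
$$
Below, $z,z_i,y,y'$ denote further independent standard Gaussians when they appear as random variables. Constants $C,\delta>0$ do not depend on $N$, and $N$ is large.

Define $\xi_r=r+\sqrt r\,z$, $\psi(r)=E\ln\cosh\xi_r-r/2$, and
$$
r(m)=p\beta^2m^{p-1},\qquad \theta(m)=(p-1)\beta^2m^p,\qquad \Phi(m)=\psi(r(m))-\tfrac12\theta(m). \tag{2}
$$
Let $\beta_c$ be the largest $\beta$ for which $\Phi\le0$ on $[0,1]$. This is the critical inverse temperature of the spin glass [6,9], and $\beta=J_0=\beta_c$ is the triple point [10]. The proofs use only the definition of $\beta_c$.

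The plan is as follows. Weighting the disorder by $Z$ moves the system from $J_0=0$ to the triple point, which adds one cluster of configurations to $Z$. We find the law of that cluster (Lemma 2) and show that it is almost independent of the rest (Lemmas 3 and 4). This gives an equation for the law of $Z$ (Lemma 5), from which the Theorem follows. The guiding fact is Steutel's characterization of infinitely divisible laws by size biasing; see [11].

We begin with the constants. The uniqueness in the first lemma is also treated in [12,10].

**Lemma 1.** *One has $0<\beta_c^2\le2\ln2$. At $\beta=\beta_c$, the function $\Phi$ has exactly one zero $m_*$ in $(0,1]$. It lies in $(1/3,1)$, and with $r_*=r(m_*)$,*
$$
V:=\operatorname{Var}(\ln\cosh\xi_{r_*})-\theta(m_*)>0 . \tag{3}
$$
*Moreover,*
$$
\beta^2R^p\ge r(m)R-\theta(m) \tag{4}
$$
*holds when $m>0$ and $R\ge-m$, and also when $m=m_*$ and $|R|\le1$.*

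*Proof.* For even $f$,
$$
Ef(\xi_r)=e^{-r/2}E(f\cosh)(\sqrt rz),\qquad \tfrac{d}{dr}Ef(\xi_r)=E(\tfrac12f''+f'\tanh)(\xi_r). \tag{5}
$$
Hence $Q:=2\psi'=E\tanh^2\xi_r$ and $Q'=E\cosh^{-4}\xi_r\in(0,1]$. So $\psi$ is convex and $\psi(r)\le r^2/4$.

It follows that $\Phi<0$ for small $m>0$, locally uniformly in $\beta$, and on all of $(0,1]$ for small $\beta$. Also $\Phi(1)\ge\beta^2/2-\ln2$. This gives the bounds on $\beta_c$ and, by compactness, a zero $m_*\in(0,1]$. Since
$$
\Phi'(m)=\tfrac12r'(m)\,[Q(r(m))-m]
$$
is negative at $1$, we have $m_*<1$ and $Q(r_*)=m_*$.

Two zeros would give three critical points. For uniqueness it therefore suffices to show that $Q(r)=\lambda r^\alpha$ has at most two positive roots, where $\alpha=1/(p-1)$ and $\lambda>0$. Put
$$
f(x)=\frac{\sinh^2x}{\cosh x},\qquad h(x)=\sum_{k\ge0}\frac{x^{2k}}{2^kk!\,E|z|^{2k+2\alpha}} .
$$
Then $e^{r/2}(Q(r)-\lambda r^\alpha)$ is the mean of $f(x)-\lambda x^{2\alpha}h(x)$ at $x=\sqrt r|z|$, and $h''+2\alpha h'/x=h$. The derivative of $f/(x^{2\alpha}h)$ has the sign of $w=(f'-2\alpha f/x)h-fh'$. One has $w(0+)=0$ and
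$$
w'=\frac{8fh}{\sinh^22x}\Big[1-\alpha\,\frac{\sinh 2x}{2x}\Big(\frac{\cosh2x+3}{2}-\frac{\sinh2x}{2x}\Big)\Big].
$$
Both factors after $\alpha$ have nonnegative Taylor coefficients, so the bracket decreases from $1-\alpha>0$. Thus $w$ changes sign at most once, and $f-\lambda x^{2\alpha}h$ at most twice. Descartes' rule of signs for Laplace transforms, in the variable $1/(2r)$, gives at most two roots.

By (5),
$$
\tfrac d{dr}\big[\operatorname{Var}(\ln\cosh\xi_r)-2\psi(r)\big]=\operatorname{Cov}(\ln\cosh\xi_r,\tanh^2\xi_r)>0,
$$
because both functions increase with $|\xi_r|$. As $\theta(m_*)=2\psi(r_*)$, this proves (3).

The function $\psi(r)-rm_*/2$ has its minimum $-\beta^2m_*^p/2$ at $r_*$, and is at most $-m_*^2/4$ at $r=m_*$. Hence
$$
m_*^{p-2}\ge1/(2\beta^2)>1/3. \tag{6}
$$

For $R\ge0$, or for even $p$, inequality (4) is convexity. For $-m\le R\le0$ its left side is at least $-\theta(m)$, which suffices. For odd $p$ the difference of its two sides is concave on $[-1,0]$. It remains to check $m=m_*$, $R=-1$, that is,
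$$
pm_*^{p-1}+(p-1)m_*^p\ge1.
$$
For $p\ge5$ this follows from (6). For $p=3$ we need $m_*\ge1/2$.

Let $p=3$, $r=r_*$ and $u_k=E\cosh^{-k}(\sqrt rz)$. Then $1-Q=e^{-r/2}u_1$ and $Q'=e^{-r/2}u_3$. Gaussian integration by parts and $x\tanh x\ge\tanh^2x$ give $r(2u_3-u_1)\ge u_1-u_3$. Also $u_1\ge Ee^{-rz^2/2}\ge(1+r/2)^{-1}$. Finally, $\Phi''(m_*)\le0$ means $2rQ'\le Q$. Together these give
$$
\frac{2r(r+1)}{2r+1}\le\frac{m_*}{1-m_*}\le e^{r/2}(1+r/2)-1 .
$$
The left function of $r$ is concave and increasing, the right one is convex, and both vanish at $0$. At $r=1/\sqrt2$ the left equals $1$ and the right is below $0.93$. So $r_*>1/\sqrt2$ and $m_*>1/2$. ∎

From now on $\beta=\beta_c$ and $\kappa=(2\pi V)^{-1/2}$. Write $E_\sigma$ for the uniform average over configurations, and set
$$
a^2=\beta^2N\tbinom Np^{-1},\qquad v_\sigma=a(\sigma_I)_I,\qquad e_\sigma=e^{g\cdot v_\sigma-\beta^2N/2},\qquad L(g)=E_\sigma e_\sigma .
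$$
Then $Z=2^Ne^{\beta^2N/2}L(g+J_0v_{\mathbf 1}/\beta)$.

Let $R(\sigma,\tau)=\sigma\cdot\tau/N$ and $c(\sigma,\tau)=v_\sigma\cdot v_\tau$. Comparing sampling with and without replacement gives $|c-\beta^2NR^p|\le C_0$. Call a pair *near* if $|R|>1/3$, and *far* otherwise. With one configuration fixed and the other uniform,
$$
\|c\|_k\le C_kN^{1-p/2},\quad \|(e^{|c|}-1)1_{\rm far}\|_{1.01}\le CN^{1-p/2},\quad \|e^c1_{\rm far}-1-c\|_1\le CN^{2-p}. \tag{7}
$$
The first bound follows from $\|c\|_2^2=\beta^2Na^2$ and hypercontractivity. On far pairs $|c|\le C_0+0.47NR^2$, so $e^{|c|}1_{\rm far}$ has bounded $1.05$-norm. Near pairs have probability at most $2e^{-N/18}$. Hölder's inequality now gives the other two bounds.

Split $L(g+v_\sigma)=A+W$, where
$$
A=E_\tau\, e_\tau e^{c(\sigma,\tau)}1_{\rm far},\qquad W=W_\sigma(g)=E_\tau\, e_\tau e^{c(\sigma,\tau)}1_{\rm near}.
$$
By the symmetry $g_I\mapsto\sigma_Ig_I$, the law of $(L,A,W)$ does not depend on $\sigma$. Unless they are explicitly fixed, we take $\sigma$ and $\tau$ uniform, independent of each other and of $g$. The Gaussian shift $E[e_\sigma F(g)]=EF(g+v_\sigma)$ and (7) give
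$$
E[LF(L)]=EF(A+W),\qquad E|A-L|\le CN^{1-p/2}. \tag{8}
$$

We use two classical facts.

**(K)** *Kahane's inequality* [13]. Let $X,X'$ be centered Gaussian vectors with $EX_iX_j\ge EX_i'X_j'$ for all $i,j$, and let $w_i\ge0$. For $0<n<1$, the moment $E(\sum_iw_ie^{X_i-EX_i^2/2})^n$ is at most the same moment for $X'$. For $n>1$ it is at least that moment. Our comparison fields are variants of Guerra's [14].

**(E)** If $F$ is convex and $K$-Lipschitz, then $F(g)$ has the law of $T(z)$ for a convex, nondecreasing, $K$-Lipschitz function $T$. This follows from Ehrhard's inequality and Gaussian isoperimetry; see [15,16].

**Lemma 2.** *The variable $N^{-1/2}\ln W$ converges in law to $\sqrt V z$. On $[-N^{1/4},N^{1/4}]$, the variable $\ln W$ has a density, equal to $(\kappa+o(1))N^{-1/2}$ uniformly.*

*Proof.* Fix $s>0$ and put $n=s/\sqrt N$. We first show that
$$
e^{s^2V/2}-1-o(1)\le EW^n\le e^{s^2V/2}+o(1). \tag{9}
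$$
Take $\sigma=\mathbf 1$ and $m_\tau=R(\mathbf 1,\tau)$. Let $S(m)$ be $N^{-1/2}\sum_i\ln\cosh(r(m)+\sqrt{r(m)}z_i)$ minus its mean.

For an interval $B\subset(1/3,1]$, let $W_B$ be the part of $W$ with $m_\tau\in B$. On these configurations compare
$$
X_\tau=g\cdot v_\tau+\sqrt{N\theta(m_\tau)}\,y+\sqrt{C_0}\,y',\qquad X'_\tau=\sqrt{r(m_\tau)}\sum_iz_i\tau_i .
$$
Two such configurations have overlap above $-1/3$. So the hypothesis of (K) follows from (4) with $m=\sqrt{m_\tau m_{\tau'}}$. Use the weights $2^{-N}e^{c(\mathbf 1,\tau)+N\theta(m_\tau)/2}$.

On the side of $X$, apply Jensen's inequality to the average over $\tau$, then integrate over $y,y'$. The moment is at least $(1+o(1))e^{s^2\inf_B\theta/2}EW_B^n$. On the side of $X'$, use $\beta^2m^p=r(m)m-\theta(m)$. The terms with $m_\tau=m$ sum to at most $Ce^{N\Phi(m)+\sqrt NS(m)}$. Since $(N+1)^n\to1$,
$$
EW_B^n\le(1+o(1))\exp\Big(s\sqrt N\sup_B\Phi-\frac{s^2}2\inf_B\theta\Big)\,Ee^{s\sup_BS}.
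$$

Both $S(m)$ and $S'(m)$ are normalized sums of independent, centered, uniformly sub-Gaussian variables. Also $\sup_BS\le S(m)+\int_B|S'|$ for $m\in B$. Thus the last expectation is bounded. By Hölder's inequality and the central limit theorem, its upper limit tends to $e^{s^2(V+\theta(m_*))/2}$ as $B$ shrinks to $m_*$.

Intervals away from $m_*$ contribute $o(1)$ by Lemma 1, and $x^n$ is subadditive. This proves the upper bound in (9) for $W^+=W_{(1/3,1]}$. For even $p$, $W=2W^+$. For odd $p$, the symmetry $(g,\tau)\mapsto(-g,-\tau)$ shows that $W-W^+$ is stochastically smaller than $e^{-\delta N}W^+$. The upper bound follows in both cases.

For the lower bound, apply (K) with exponent $1+n$ and weights $2^{-N}$ to all configurations, using
$$
X_\tau=g\cdot v_\tau+\sqrt{N\theta(m)+C_0}\;y,\qquad X'_\tau=\sqrt{r(m)}\sum_iz_i\tau_i \tag{10}
$$
at $m=m_*$. By (4) and (5),
$$
e^{n(1+n)(N\theta(m_*)+C_0)/2}\,EL^{1+n}\ge e^{nN\psi(r_*)}Ee^{sS(m_*)}.
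$$
Since $\Phi(m_*)=0$, we get $EL^{1+n}\ge e^{s^2V/2}-o(1)$. By (8), $EL^{1+n}\le(EA)^n+EW^n$ and $EA\to1$. This proves (9).

By (E), $N^{-1/2}\ln W$ has the law of $T_N(z)$, with $T_N$ convex, nondecreasing and $\beta$-Lipschitz. By (9), $T_N(0)$ is bounded. Every locally uniform limit point $T$ satisfies
$$
e^{s^2V/2}-1\le Ee^{sT(z)}\le e^{s^2V/2}\qquad(s>0).
$$
Letting $s\to\infty$ in the upper bound shows that no slope of $T$ exceeds $\sqrt V$. If $T(x_0)=\sqrt Vx_0-d$ with $d>0$, then $Ee^{sT(z)}\le e^{sT(x_0)}+e^{-sd+s^2V/2}$. For large $s$ this contradicts the lower bound. Hence $T(x)\ge\sqrt Vx$ everywhere, and the upper bound forces equality.

So $T_N(x)\to\sqrt Vx$. By convexity, the one-sided derivatives converge locally uniformly to $\sqrt V$. The change of variables formula gives the density. ∎

Next we show that the clusters around two independent centers share almost no weight. Let $U$ be the average over $\rho$ of $e_\rho e^{|c(\rho,\sigma)|+|c(\rho,\tau)|}$ times the indicator that $\rho$ is near both $\sigma$ and $\tau$.

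**Lemma 3.** $E\min(1,NU)\le Ce^{-\delta\sqrt N}$.

*Proof.* Outside an event of probability $2e^{-\sqrt N/2}$, we have $|R(\sigma,\tau)|\le N^{-1/4}$. Fix such a pair. Divide the configurations in $U$ into at most $(N+1)^2$ classes $\mathcal C$, according to $m_1=R(\rho,\sigma)$ and $m_2=R(\rho,\tau)$.

In a nonempty class, $|m_1|,|m_2|>1/3$ and $|m_1|+|m_2|\le1+N^{-1/4}$. Hence $m=(m_1^2+m_2^2)^{1/2}$ lies in $(1/3,1)$. Put $r=r(m)$ and $h_i=r(m_1\sigma_i+m_2\tau_i)/m$. Then $\sum_ih_i\rho_i=Nrm$ on $\mathcal C$, and $N^{-1}\sum_ih_i^2=r^2+o(1)$.

Overlaps within $\mathcal C$ exceed $-1/3$, so (K) applies to the fields (10). With $n=N^{-1/2}$, it gives
$$
E(E_\rho e_\rho1_{\mathcal C})^n\le Ce^{nN(\theta(m)/2-rm-r/2)}\prod_iE\cosh^n(h_i+\sqrt rz).
$$
Put $\Xi(h)=E\ln\cosh(h+\sqrt rz)$. By Gaussian concentration, the $i$th factor is at most $e^{n\Xi(h_i)+n^2r/2}$.

The function $\Xi''$ is a convolution of even log-concave functions, so it decreases on $[0,\infty)$. Hence $\Xi'(h)/h$ decreases there, and $\Xi$ is concave as a function of $h^2$. Thus $N^{-1}\sum_i\Xi(h_i)\le\Xi(r)+o(1)$, and
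$$
E(E_\rho e_\rho1_{\mathcal C})^n\le C\exp\big(\sqrt N\,[\Phi(m)-\beta^2m^p+o(1)]\big).
$$
The remaining weights in $U$ add $\beta^2(|m_1|^p+|m_2|^p)$ to the bracket. Now $\Phi\le0$, and $m^p-|m_1|^p-|m_2|^p\ge\delta$ because $p>2$. Summing over the classes gives $EU^n\le Ce^{-\delta\sqrt N}$ for the fixed pair. Finally, use $\min(1,x)\le x^n$. ∎

Let $W'$ be a copy of $W$ independent of $g$. The next estimate replaces $(A,W)$ by $(L,W')$, at resolution $1/t$ in the first variable.

**Lemma 4.** *Let $1\le t\le\sqrt N$ and $\omega(\ell)=e^{-|\ell+\ln t|}$. Let $G(x,\ell)$ be smooth, with bounded derivatives up to order two. Suppose that, for $j=0,1,2$,*
$$
|\partial_x^jG|\le t^j,\qquad |\partial_x^jG|\le x^{-j}\ \text{ for }x\ge2,\qquad |\partial_x\partial_\ell G|\le t\,\omega(\ell).
$$
*Then, with $C$ depending only on $p$,*
$$
|EG(A,\ln W)-EG(L,\ln W')|\le CtN^{(1-p)/2}.
$$

*Proof.* We use $N^{2-p}\le N^{(1-p)/2}$ throughout. Put
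$$
\ell(s)=\ln W_\sigma(g+sv_\tau),\qquad \Omega=\int_0^1\omega(\ell(s))\,|\ell'(s)|\,ds .
$$
We claim that
$$
\Omega\le4,\qquad E\Omega\le CN^{(1-p)/2}. \tag{11}
$$
The function $\ell$ is convex, so it has at most two monotone pieces. Since $\int\omega=2$, we get $\Omega\le4$.

Let $\langle\cdot\rangle$ be the average over $\rho$ with weights proportional to the terms of $W$. By Jensen's inequality, $|\ell(s)-\ell(0)|\le d:=\ln\langle e^{|c(\rho,\tau)|}\rangle$. Therefore $\Omega\le4\omega(\ln W)(e^d-1)$. Split according to whether $(\rho,\tau)$ is far or near, and use $\omega(\ln W)\le tW$:
$$
\Omega\le4\omega(\ln W)\big\langle(e^{|c(\rho,\tau)|}-1)1_{\rm far}\big\rangle+4\min(1,tU).
$$
Average the first term over $\tau$ by (7), and note that $E\omega(\ln W)\le CN^{-1/2}$ by Lemma 2. Lemma 3 bounds the second term. This proves (11).

*Replacing $A$ by $L$.* Put $\Delta=v_\sigma\cdot\nabla L=E_\tau e_\tau c(\sigma,\tau)$. By (7), replacing $A$ by $L+\Delta$ costs at most $CtN^{2-p}$.

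Expand $G(L+\Delta,\ln W)$ to first order in $\Delta$. The remainder is at most $t^2\Delta^2$. When $L>4$ it is also at most $C\Delta^2/L^2$, as one sees by treating $|\Delta|\le L/2$ and $|\Delta|>L/2$ separately. We have $E_\sigma\Delta^2=a^2|\nabla L|^2\le a^2\beta^2NL^2$. Moreover, the Gaussian shift and Lemma 2 give
$$
E[|\nabla L|^2;L\le4]=E[E_\tau e_\tau ce^c;A+W\le4]\le C+\beta^2N\,E[W;W\le4]\le C\sqrt N .
$$
So the mean remainder is at most $Ca^2(t^2\sqrt N+N)\le CtN^{2-p}$.

Put $K=\partial_xG$. After the shift by $v_\tau$, the first order term equals
$$
E\big[c(\sigma,\tau)K(L(g+v_\tau),\ell(1))\big].
$$
Replacing $\ell(1)$ by $\ell(0)$ costs at most $tE|c|\Omega\le tE(\Omega+4c^2)\le CtN^{(1-p)/2}$. Now write
$$
K(x,\ell(0))=K(x,-\infty)+\int\partial_\ell K(x,u)\,1_{u\le\ell(0)}\,du .
$$
Given $g$, each term is a function of $\tau$ times a function of $\sigma$. Parseval's identity gives $|E_\sigma E_\tau\, c\,f_1(\sigma)f_2(\tau)|\le a^2\|f_1\|_2\|f_2\|_2$. So what remains is at most $3ta^2$.

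*Replacing $W$ by $W'$.* Let $g_s=sg+\sqrt{1-s^2}\,g'$, where $g'$ is an independent copy of $g$. Gaussian integration by parts gives
$$
\frac d{ds}EG(L(g),\ln W_\sigma(g_s))=E\big[\partial_x\partial_\ell G\;\,e_\tau(g)\,v_\tau\cdot(\nabla\ln W_\sigma)(g_s)\big].
$$
Bound $|\partial_x\partial_\ell G|$ by $t\omega$, and remove $e_\tau$ by shifting $g$. This turns $g_s$ into $g_s+sv_\tau$. Since $g_s$ is standard Gaussian, the integral over $s\in[0,1]$ is at most $tE\Omega$ in absolute value. Apply (11). ∎

We can now write the equation for the law of $L$. Define
$$
b_t=P(W\le1/t),\qquad Y_t=t(L-b_t),\qquad \mathcal Af(y)=\int_0^\infty\big[f(y+x)-f(y)1_{x\le1}\big]\frac{dx}x .
$$

**Lemma 5.** *Fix $M\ge1$ and a smooth $f$ with $|f^{(j)}(y)|\le C(1+|y|)^{-1-j}$ for $j=0,1,2$. Then $\mathcal Af$ is bounded and continuous. Uniformly in $1\le t\le\sqrt N$,*
$$
\Big|\frac{\sqrt N}tE[Y_tf(Y_t)]-\kappa E\mathcal Af(Y_t)\Big|\le C_MtN^{1-p/2}+\frac CM+C\,P(|Y_t|\ge M/4)+o(1), \tag{12}
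$$
*where $C$ does not depend on $M$.*

*Proof.* The absolute value of the integrand in $\mathcal Af$ has integral at most $\|f'\|_\infty+\|f\|_2$. The same bound for $f'$ shows that $\mathcal Af$ is Lipschitz.

Put $X=tW$ and $X'=tW'$. By (8),
$$
t^{-1}E[Y_tf(Y_t)]=Ef(t(A-b_t)+X)-E[f(Y_t)1_{X'\le1}]. \tag{13}
$$
Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Up to a factor $C_M$, the function $f(t(x-b_t)+te^\ell)\chi(te^\ell/M)$ satisfies the hypotheses of Lemma 4.

For the part removed by $\chi$, choose a smooth $\eta\ge0$, equal to $1$ on $[-2,-1/2]$ and supported in $[-4,-1/4]$. For all real $y$,
$$
|f(y+X)|\,(1-\chi(X/M))\le CX^{-1}1_{X\ge M}+C\eta(y/X)(1-\chi(X/M)).
$$
By Lemma 2, the first term has mean at most $(C/M+o(1))N^{-1/2}$.

The second term, with $y=t(x-b_t)$ and $X=te^\ell$, also satisfies the hypotheses of Lemma 4 up to a constant factor. For the independent pair $(L,W')$, it vanishes unless $-t\le Y_t\le-M/4$. Given $Y_t$, it also confines $\ln W'$ to a subinterval of $[-\ln t,\ln4]$ of length at most $\ln16$. Its mean is therefore at most $CN^{-1/2}P(|Y_t|\ge M/4)$.

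Within the error allowed by (12), we may thus replace the right side of (13) by
$$
E\big[f(Y_t+X')-f(Y_t)1_{X'\le1}\big].
$$
On $[te^{-N^{1/4}},te^{N^{1/4}}]$, the density of $X'$ is $(\kappa+o(1))/(x\sqrt N)$. Outside this interval the bracket is at most $C\min(x,1/x)$ in absolute value, because $Y_t\ge-\sqrt N$. That part is negligible, both here and in $\mathcal Af$. This proves (12). ∎

We come to the main result. Let $\zeta$ be the Riemann zeta function, and let $\Lambda$ have the Landau distribution,
$$
Ee^{iu\Lambda}=\exp\big(-\tfrac\pi2|u|-iu\ln|u|\big).
$$

**Theorem.** *Fix $p\ge3$, $\beta=\beta_c$ and $0\le J_0<\beta_c$. Let $\kappa=(2\pi V)^{-1/2}$, with $V$ given by (3), and let $N\to\infty$.*

**A.** *For every fixed $q>0$,*
$$
\mu_q\sim\begin{cases}(\kappa N^{-1/2}\ln N)^q,&q<1,\\[2pt] 2\kappa N^{-1/2}\ln N,&q=1,\\[2pt] 2\kappa\,\Gamma(q+1)\zeta(q)\,N^{-1/2},&q>1.\end{cases} \tag{14}
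$$
*In particular, $\operatorname{Var}(\ln Z)\sim\frac23\pi^2\kappa N^{-1/2}$.*

**B.** *If $y=y_N$ is bounded and $y\sqrt N\to\infty$, then*
$$
P(\ln Z-\operatorname{med}\ln Z>y)\sim\frac{2\kappa}{\sqrt N\,(e^y-1)} . \tag{15}
$$

**C.** *The sequence $\sqrt N(\ln Z-\operatorname{med}\ln Z)$ is tight. For $p\ge4$ it converges in law to $2\kappa(\Lambda-\operatorname{med}\Lambda)$.*

*Proof.* First let $J_0=0$. Put $b=b_{\sqrt N}$ and $D=\ln(L/b)$, so that $\ln Z-D$ is deterministic. By Lemma 2,
$$
b\to\tfrac12,\qquad |b_t-b|\le CN^{-1/2}\ln(\sqrt N/t). \tag{16}
$$

*Tail bounds.* Take $f(y)=y/(1+y^2)$ and $M=1$ in (12). Since $tN^{1-p/2}\le1$,
$$
E\frac{Y_t^2}{1+Y_t^2}\le\frac{Ct}{\sqrt N}. \tag{17}
$$
With (16) and $u=\sqrt N/t$, this gives $P(\sqrt N|L-b|\ge u+C\ln u)\le C/u$ for $1\le u\le\sqrt N$. Hence $P(|L-b|\ge x)\le C/(x\sqrt N)$ for $0<x\le6$. In particular, $\sqrt ND$ is tight.

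By (8), $P(A>3)\le P(L>2)+E|A-L|\le CN^{-1/2}$. For $x\ge6$, equation (8) and Lemma 2 then give
$$
P(L>x)\le x^{-1}P(A>3)+E[W^{-1};W>x/2]\le C(xN)^{-1/2}.
$$
Consequently,
$$
P(D>y)\le\frac{C}{\sqrt N\,(e^{y/2}-1)}\qquad(y>0). \tag{18}
$$

For the lower tail we use (E), as Paouris and Valettas do [16]. The variable $\sqrt ND$ has the law of $T(z)$, with $T$ convex and nondecreasing. Tightness bounds $T(0)$ and $T(1)$, so $T(x)\ge-C(1+|x|)$. Therefore
$$
ED_-^q\le C_qN^{-q/2}\qquad(q>0). \tag{19}
$$

*Part B.* Let $1\le t=o(\sqrt N)$. Then $Y_t\to0$ in probability by (17). In (12), take $f(x)=h(x)/x$, where $h$ is a smooth step from $0$ to $1$ located in $(0,\infty)$. Letting $N\to\infty$ and then $M\to\infty$ gives
$$
t^{-1}\sqrt N\,Eh(Y_t)\to\kappa\int_0^\infty h(x)x^{-2}\,dx.
$$
By monotonicity, $t^{-1}\sqrt NP(Y_t>u)\to\kappa/u$, locally uniformly in $u>0$.

Choose $t=\max(1,1/y)$. By (16), the event $D>y$ is $Y_t>tb(e^y-1)+o(1)$. Since $b\to1/2$, this proves (15) for $P(D>y)$. Centering at the median changes nothing, because $\operatorname{med}D=O(N^{-1/2})=o(y)$.

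*Part A.* For $q>1$, equations (15), (18) and dominated convergence give
$$
\sqrt N\,ED_+^q\to2\kappa\int_0^\infty\frac{qy^{q-1}}{e^y-1}\,dy=2\kappa\,\Gamma(q+1)\zeta(q).
$$
To find $ED$, integrate (15) over $N^{-1/2}\ln N\le y\le1$. By (18) and (19), everything else contributes $O(N^{-1/2}\ln\ln N)$. Thus
$$
ED\sim\kappa N^{-1/2}\ln N .
$$
For $q>1$, both $|ED|^q$ and $ED_-^q$ are $o(N^{-1/2})$, which gives the third line of (14). For $q<1$, equations (18) and (19) give $E|D|^q=O(N^{-q/2})$, so $\mu_q\sim(ED)^q$. Finally, $\mu_1=2E(ED-D)_+\sim2ED$, by tightness and (19).

*Part C.* Let $p\ge4$ and $t=\sqrt N$, so that $tN^{1-p/2}\to0$. By (12) and tightness, every limit point $Y$ of $Y_t$ satisfies
$$
E[Yf(Y)]=\kappa E\mathcal Af(Y).
$$
Take $f(y)=\int e^{iuy}h(u)\,du$, with $h$ smooth and compactly supported in $(0,\infty)$. With $\gamma$ denoting Euler's constant,
$$
\int_0^\infty(e^{iux}-1_{x\le1})\frac{dx}x=\frac{i\pi}2-\gamma-\ln u .
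$$
So the characteristic function of $Y$ solves $\varphi'=-\kappa(\pi/2+i\gamma+i\ln u)\varphi$ on $u>0$, weakly and hence classically. As $\varphi(0+)=1$, the law of $Y$ is a fixed translate of that of $\kappa\Lambda$. Thus $\sqrt ND\to2Y$ in law. The medians converge too, since $\Lambda$ has a positive density.

*Positive $J_0$.* Let $\lambda=J_0/\beta<1$. Up to a deterministic term, $\ln Z$ has the law of $D+D'$, where $D'=\ln\langle e^{\lambda c(\sigma,\tau)}\rangle_0$. Here $\langle\cdot\rangle_0$ averages over $\tau$ with weights proportional to $e_\tau$. We have
$$
-\langle|c|\rangle_0\le D'\le\ln\big(1+\langle(e^{|c|}-1)1_{\rm far}\rangle_0\big)+\ln(1+\widetilde W/L),
$$
where $\widetilde W=E_\tau e_\tau e^{\lambda c}1_{\rm near}$.

The parts of $\widetilde W$ with positive and with negative overlap are each stochastically smaller than $e^{-\delta N}W^+$. By (9) and (19), $\widetilde W/L$ is exponentially small outside an event whose probability is smaller than any power of $1/N$. It never exceeds $e^{\beta^2N}$.

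For $q\ge1$, put $q'=\min(q,1.01)$. Using (7) and $\ln^q(1+x)\le C_qx^{q'}$, we obtain
$$
E|D'|^q\le C_qN^{(1-p/2)q'} .
$$
This is $O(N^{-1/2})$ for $q=1$ and $o(N^{-1/2})$ for $q>1$. So Part A and tightness are unchanged. For each $\varepsilon>0$ it also gives $P(|D'|>\varepsilon y)=O((y\sqrt N)^{-1.01})$, so Part B is unchanged. For $p\ge4$, $\sqrt ND'\to0$ in probability, which completes Part C. ∎

Let us return to the test of [1]. By (14), on the PM–SG line
$$
\mu_q=N^{-\min(q,1)/2+o(1)} .
$$
The exponent is linear up to $q=1$ and constant afterwards. Part B explains the change. A typical sample deviates from the median by order $N^{-1/2}$. A fraction of order $N^{-1/2}$ of the samples deviates by order one, and these samples determine every moment above the first.

The triple point $J_0=\beta_c$ behaves differently. There $\ln Z$ equals $\ln(A+W)$ up to a deterministic term, and $A\to1/2$ in probability. Lemma 2 and Gaussian concentration give
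$$
\mu_q\sim(VN)^{q/2}E|z_+-Ez_+|^q,
$$
so one index governs all moments. More generally, concentration always gives $\mu_q\le C_qN^{q/2}$. By Hölder's inequality, there is no multiscaling wherever $\mu_1$ has order $\sqrt N$. This includes the FM–SG boundary of the REM, where the centered $N^{-1/2}\ln Z$ tends to a multiple of $z_+-Ez_+$. The test does distinguish the two transitions, but it selects the PM–SG one.

For $p=3$ we have proved the moment asymptotics, the tail law and tightness, but not the limit law. The Gaussian fluctuations of the high temperature phase have order $N^{1-p/2}$ [5], which for $p=3$ equals the Landau scale. This suggests a sum of independent Landau and Gaussian variables. Proving it would require the leading term of the error in Lemma 4.
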